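# Validated Robustness Analysis of Recurrent Neural Networks over Unbounded Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lipschitz constant of a recurrent neural network, taken over all initial states and input sequences of every length, is shown to be computable for almost every choice of weights. This is proved for Elman networks with ReLU or other piecewise linear activations in the $\ell_p$ norms with $1\le p\le\infty$, and for tanh, GRU and LSTM networks when $p<\infty$. No stability assumption is made, and the width and input dimension are arbitrary. The algorithm is a Scott-continuous map on boxes of weights, and it is sound for every network. Completeness rests on a converse stability theorem: for almost every network, the Lipschitz constant is finite only if perturbations of the state decay exponentially along all trajectories. The exceptional set cannot be removed, since for ReLU networks with rational weights no algorithm separates Lipschitz constant $0$ from Lipschitz constant at least $1$.

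**Keywords:** recurrent neural network, robustness, Lipschitz constant, domain theory, total positivity, Lyapunov exponent

**MSC classes:** 68T07, 03D78, 93D25, 06B35

## 1 Introduction

A recurrent network is applied to sequences whose length is unknown when the network is certified. Its robustness is measured by the least $L$ such that a change of size $\delta$ in the input sequence changes the output sequence by at most $L\delta$. This must hold for every length, and for every state in which the change may begin. In control theory, $L$ is called the incremental gain. Existing methods for estimating it are of two kinds:

1. **Unrolling** turns the network into a feedforward one. It treats a fixed length, and by itself gives no upper bound on $L$.
2. **Stability certificates** treat all lengths at once. They are sufficient conditions, and the resulting bounds are not guaranteed to approach $L$.

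Zhou, Shaikh, Li and Farjudian [24] ask more of a validated method. It should be *sound* for every network, and *complete* for almost every network, meaning that its enclosures shrink to the true value. They developed a domain-theoretic framework for feedforward networks and named recurrent networks as the next case to be treated.

There are two obstacles. The constant $L$ is a supremum of infinitely many feedforward Lipschitz constants. Moreover, recurrent networks simulate Turing machines [20], so an input may first affect the output after an uncomputably long delay. We show that a sound and almost everywhere complete method nevertheless exists for each of the standard recurrent cells.

### 1.1 Related work

Exact Lipschitz constants of feedforward networks are studied in [12, 22, 24]. For recurrent networks, [13] and [11] give certified bounds on sequences of a fixed length. Sufficient conditions valid for all lengths are obtained from norm inequalities [15, 5] or matrix inequalities [18, 9, 23]. We know of no earlier method with a proof of convergence to $L$ for almost all weights.

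On the negative side, stability and reachability are undecidable for piecewise linear recurrent networks [4, 6]. Graça and Zhong [10] show that non-computability in a dynamical system can survive all small perturbations. Thus, discarding a null set does not in general restore computability.

The closest antecedent of our converse theorem is linear. For time-varying linear systems, input-output stability implies exponential stability under uniform stabilizability and detectability hypotheses [2]. The study of incremental stability through linearizations along trajectories is also established [8]. The difficulty is that the hypotheses would be needed along *every* trajectory, while a network has only finitely many weights in which to be generic.

For piecewise linear cells we prove these hypotheses by counting sign changes, a device from the theory of totally positive systems [14]. For differentiable cells we avoid them. We use the multiplicative ergodic theorem and the Lyapunov–Perron construction of stable manifolds (compare [19]), and need only forward accessibility. Accessibility of Elman networks was studied by Albertini and Dai Pra [1]. The idea of saturating the neurons by large inputs also appears in [21].

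### 1.2 Contributions

**Global robustness analysis:** For almost every network, $L$ is finite if and only if the network is contracting (Theorems 3.4 and 3.7, Corollary 3.8). This holds even with a single input and a single output.

**Validated method:** We construct a computable, Scott-continuous enclosure of $L$. It is sound for all weights and complete for almost all weights (Theorems 4.1 and 4.2). For piecewise linear networks with rational weights, $L$ is computable outside a proper algebraic set (Corollary 4.3).

**Fixed initial state:** The Lipschitz constant from the zero state is also computable for almost every Elman network whose input is at least as wide as its state (Theorem 4.4).

**Necessity of genericity:** No algorithm approximates $L$ on all rational ReLU networks (Proposition 4.5).

### 1.3 Structure of the paper

Section 2 fixes the models and notation. Section 3 proves the equivalence between finite Lipschitz constant and contraction. Section 4 derives the algorithm and its limits. Section 5 lists the cases that remain open.

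## 2 Preliminaries

### 2.1 Recurrent Networks

A recurrent network is a system
$$z_{t+1}=f(z_t,x_t),\qquad y_t=Vz_{t+1}\qquad(t\ge0),$$
with states $z_t\in\mathbb R^d$ and inputs $x_t\in X$. Here $X\subseteq\mathbb R^m$ is a closed box with non-empty interior and rational or infinite end-points. Initial states range over a set $S$ which is *invariant*, that is, $f(S\times X)\subseteq S$. We consider two classes of cells of width $n$.

**Piecewise linear networks.** The state is $z=h\in\mathbb R^n$, and
$$f(h,x)=\sigma(Wh+Ux+b).$$
The activation $\sigma$ acts coordinatewise. It is continuous and non-decreasing, and has finitely many affine pieces with rational coefficients. Examples are ReLU, leaky ReLU and hard tanh. Unless stated otherwise, $S=\sigma(\mathbb R)^n$. The case $X=\mathbb R^m$ is allowed.

**Differentiable networks.** Here $X$ is bounded. Let $\varsigma$ be the logistic function, let $\odot$ be the coordinatewise product, and put $g_i=W_ih+U_ix+b_i$. With a prime denoting the next state, the cells are
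$$
\begin{array}{ll}
\text{tanh:}& h'=\tanh g_1,\\[2pt]
\text{GRU:}& h'=\varsigma(g_1)\odot h+(1-\varsigma(g_1))\odot\tanh\big(W_3(\varsigma(g_2)\odot h)+U_3x+b_3\big),\\[2pt]
\text{LSTM:}& c'=\varsigma(g_1)\odot c+\varsigma(g_2)\odot\tanh g_3,\qquad h'=\varsigma(g_4)\odot\tanh c'.
\end{array}
$$
For the first two, $z=h$ and $S=[-1,1]^n$. For the LSTM, $z=(c,h)$ and $S=[-\rho,\rho]^n\times[-1,1]^n$. Here $\rho=1+e^{\gamma}$, where $\gamma$ is the largest value of an entry of $g_1$ on $[-1,1]^n\times X$. Since $\varsigma(\gamma)\rho+1=\rho$, in all three cases
$$S\text{ is compact and }f(S\times X)\subseteq\operatorname{int}S.\tag{1}$$

The piecewise linear and tanh networks are called *Elman networks*. The output is either the hidden vector $h$ itself, or a *free readout*: a linear function of $h$, with any positive number of rows, whose coefficients are parameters. We write $\theta$ for the vector of all weights and biases. "Almost every" refers to Lebesgue measure on $\theta$.

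### 2.2 Lipschitz Constant and Contraction

Fix $p\in[1,\infty]$. Vectors and sequences of vectors carry the $\ell_p$ norm of all their coordinates, and matrices carry the induced norm. Let $Y_T(z,\cdot)$ be the map $(x_0,\dots,x_{T-1})\mapsto(y_0,\dots,y_{T-1})$ from the initial state $z$. Define
$$L_T=\sup_{z\in S}\operatorname{Lip}\big(Y_T(z,\cdot)|_{X^T}\big),\qquad L=\sup_TL_T\in[0,\infty].$$
The sequence $L_T$ is non-decreasing.

A *trajectory* starts in $S$ and has inputs in $X$. For a piecewise linear network, it is *regular* if no coordinate of any $Wh_t+Ux_t+b$ is a breakpoint of $\sigma$. Whenever we use regular trajectories, we assume that no row of $U$ is zero. Each such coordinate is then a non-constant affine function of $x_t$, so from any initial state almost all inputs are regular. For differentiable networks, all trajectories are regular.

Along a regular trajectory, put
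$$A_t=\partial_zf(z_t,x_t),\qquad B_t=\partial_xf(z_t,x_t),\qquad\Phi(t,s)=A_{t-1}\cdots A_s,$$
with $\Phi(s,s)=I$. The Jacobian $J$ of $Y_T(z,\cdot)$ is block lower triangular, with blocks
$$J_{t,s}=V\Phi(t+1,s+1)B_s\qquad(s\le t).$$
The set $X^T$ is convex, and $Y_T(z,\cdot)$ is smooth or continuous piecewise affine. Hence $L_T$ is the supremum of $\|J\|$ over the regular trajectories of length $T$.

**Definition 2.1.** Let $a_j$ be the supremum of $\|\Phi(j,0)\|$ over the regular trajectories of length $j$. The network is *contracting* on $S$ if $a_j<1$ for some $j$.

Invariance of $S$ gives $a_{i+j}\le a_ia_j$. Thus, contraction is equivalent to exponential decay of $a_j$.

### 2.3 Domain Theory

We follow [24]. The interval domain of a Euclidean space consists of its compact boxes, ordered by reverse inclusion, with the whole space as bottom element. We have $\mathbf b\ll\mathbf p$ if and only if $\mathbf p\subseteq\operatorname{int}\mathbf b$.

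Let $\mathbb I[0,\infty]$ be the domain of non-empty closed subintervals of $[0,\infty]$. A pair $(\mathbf b,I)$ defines the step function which equals $I$ on the boxes $\mathbf p$ with $\mathbf b\ll\mathbf p$, and equals $[0,\infty]$ elsewhere. The supremum of a consistent, recursively enumerable family of rational step functions is Scott-continuous and computable. Enclosures converge to the value $\infty$ when their lower end-points tend to infinity.

## 3 Global Robustness Analysis

We begin with the easy direction. Contraction reduces the unbounded horizon to a bounded one, with an explicit error.

**Lemma 3.1.** *Suppose that $a_K\le1/2$, and that $M\ge1$ bounds $\|V\|$, $\|A_t\|$ and $\|B_t\|$ along all regular trajectories. Then, for every $N\ge1$,*
$$L_N\le L\le L_N+\frac{4K^2M^{K+2}}{N}.$$

*Proof.* We have $a_j\le M^K2^{-\lfloor j/K\rfloor}$, and therefore
$$\sum_jja_j\le M^K\sum_{i\ge0}K^2(i+1)2^{-i}=4K^2M^K.$$

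Let $J$ be the Jacobian along a regular trajectory of any length. For $0\le o<N$, divide the time axis into windows, starting a new one at each time congruent to $o$ modulo $N$. Let $J^{(o)}$ retain the blocks $J_{t,s}$ with $t$ and $s$ in the same window. Each window is a regular trajectory of length at most $N$, so $\|J^{(o)}\|\le L_N$.

The block $J_{t,s}$ is discarded for a fraction $\min(1,(t-s)/N)$ of the offsets $o$. Hence the $(t,s)$ block of $J-\frac1N\sum_oJ^{(o)}$ has norm at most $M^2(t-s)a_{t-s}/N$. By Young's convolution inequality, this matrix has norm at most $M^2\sum_jja_j/N$. ∎

The rest of this section proves that, for almost every network, $L<\infty$ implies contraction.

### 3.1 General Position Piecewise Linear Networks

Here $A_t=D_tW$ and $B_t=D_tU$, where $D_t$ belongs to the finite set $\mathcal D$ of diagonal matrices whose diagonal entries are slopes of $\sigma$.

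**Definition 3.2.** A piecewise linear network is in *general position* if no row of $U$ is zero and, for all $D_0,\dots,D_{n-1}\in\mathcal D$:

* **(O)** if $V\Phi(j,0)\delta=0$ for $1\le j\le n$, then $\Phi(n,0)\delta=0$;
* **(C)** if $\pi\Phi(n,j+1)B_j=0$ for $0\le j<n$, then $\pi\Phi(n,0)=0$.

Here $\delta$ ranges over column vectors and $\pi$ over row vectors.

Condition (O) says that a perturbation of the state which remains invisible for $n$ steps has disappeared. Condition (C) is its dual. These are finitely many rank conditions, so they are decidable for rational weights. They differ from the hyperplane conditions used for feedforward networks in [12, 24].

**Lemma 3.3.** *The networks which are not in general position lie in a proper algebraic subset of the parameter space.*

*Proof.* For a vector $\delta$, let $\operatorname{var}^-(\delta)$ be the number of sign changes after zeros are deleted. Let $\operatorname{var}^+(\delta)$ be the largest number of sign changes obtainable by assigning signs to the zeros.

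A matrix is *strictly totally positive* if all its minors are positive. Such matrices form a non-empty open set in every size. For such a matrix $H$, the variation diminishing theorem [17, Chapter 3] states that
$$\operatorname{var}^+(H\delta)\le\operatorname{var}^-(\delta)\qquad(\delta\ne0).$$

If $V=I$, then (O) is trivial. Otherwise, let $v$ be the first row of $V$, and suppose first that $H=\binom vW$ is strictly totally positive. We claim that
$$\delta_{j+1}=D_jW\delta_j\ \ (1\le j<n),\qquad v\delta_j=0\ \ (1\le j\le n)\qquad\Longrightarrow\qquad\delta_n=0.\tag{2}$$

Suppose $\delta_n\ne0$. For $j<n$, the vector $H\delta_j$ consists of a zero followed by the non-zero vector $W\delta_j$. Multiplication by the non-negative diagonal matrix $D_j$ creates no sign change. Thus
$$\operatorname{var}^-(\delta_{j+1})\le\operatorname{var}^-(W\delta_j)\le\operatorname{var}^+(H\delta_j)-1\le\operatorname{var}^-(\delta_j)-1.$$
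Also $\operatorname{var}^-(\delta_n)\ge1$, because $v$ is positive and $v\delta_n=0$. It follows that $\operatorname{var}^-(\delta_1)\ge n$, which is impossible in $\mathbb R^n$. This proves (2), and hence (O), on a non-empty open set of parameters.

Now fix $D_0,\dots,D_{n-1}$, and let $\mathcal O$ be the matrix obtained by stacking the $V\Phi(j,0)$. Condition (O) says that
$$\operatorname{rank}\mathcal O=\operatorname{rank}\binom{\mathcal O}{\Phi(n,0)}.$$
Both matrices are polynomial in $\theta$, so both ranks take their maximal values outside a proper algebraic set. The complement of that set meets the open set just found. The two maximal values are therefore equal, and (O) holds throughout the complement.

For (C), let $u$ be the first column of $U$, and put $q_j=(\pi\Phi(n,j+1)D_j)^{\mathsf T}$. Then $q_{j-1}=D_{j-1}W^{\mathsf T}q_j$, and the hypothesis of (C) gives $u^{\mathsf T}q_j=0$. If $\binom{u^{\mathsf T}}{W^{\mathsf T}}$ is strictly totally positive, then (2), applied to $q_{n-1},\dots,q_0$, gives $q_0=0$. Hence $\pi\Phi(n,0)=q_0^{\mathsf T}W=0$. The same rank argument now applies. Finally, there are only finitely many choices of the $D_j$. ∎

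**Theorem 3.4.** *Let $1\le p\le\infty$, and let $S$ be any invariant set of a piecewise linear network in general position. Then $L<\infty$ if and only if the network is contracting on $S$.*

*Proof.* One direction is Lemma 3.1. Assume that $L<\infty$. By (O) and (C), along any regular trajectory we can write
$$\Phi(t+n,t)=\sum_{i=0}^{n-1}G_iV\Phi(t+i+1,t),\qquad\Phi(s+n,s)=\sum_{j=0}^{n-1}\Phi(s+n,s+j+1)B_{s+j}H_j.$$
The matrices $G_i$ and $H_j$ depend only on $n$ consecutive elements of $\mathcal D$, so they can be chosen from a finite set. For $t\ge s+n$, we obtain
$$\Phi(t+n,s)=\Phi(t+n,t)\,\Phi(t,s+n)\,\Phi(s+n,s)=\sum_{i,j=0}^{n-1}G_i\,J_{t+i,s+j}\,H_j.\tag{3}$$
Every block of $J$ has norm at most $L$. Hence $a^*=\sup_ja_j$ is finite.

Suppose the network is not contracting. For every $q$ there is then a regular trajectory of length $T=qn$ with $\|\Phi(T,0)\|\ge1$. Factoring this product gives
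$$\|\Phi(t+n,s)\|\ge(a^*)^{-2}\qquad(0\le s\le t+n\le T).$$
Let $s<t<T$ be multiples of $n$. By (3), one of the blocks $J_{t+i,s+j}$ with $0\le i,j<n$ has an entry of modulus at least $\kappa$, where $\kappa>0$ is independent of $q$, $s$ and $t$.

If $p<\infty$, take $s=0$ and vary $t$. We find $q-1$ such entries in the first $nm$ columns of $J$, so some column has norm at least $\kappa((q-1)/(nm))^{1/p}$. If $p=\infty$, take $t=T-n$ and vary $s$. We find $q-1$ such entries in a bounded number of rows, so some absolute row sum grows linearly with $q$. In both cases $\|J\|\to\infty$, contradicting $L<\infty$. ∎

### 3.2 Differentiable Networks

For differentiable networks the matrices $A_t$ range over a continuum, and the preceding rank argument is unavailable. We use a property of the nonlinear system instead.

The network is *accessible from $z$* if, for some $k$, the map $(x_0,\dots,x_{k-1})\mapsto z_k$ with $z_0=z$ has rank $d$ somewhere in $(\mathbb R^m)^k$. The inputs here need not lie in $X$. By analyticity, the rank is then $d$ on a dense set.

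The states from which the network is accessible form an open set. If one of them can be reached from $z$, the network is accessible from $z$. It therefore suffices that one of them be a limit of states reachable from $z$.

**Lemma 3.5.** *For each of the three differentiable cells, there is a closed null set of parameters outside which the network is accessible from every state.*

*Proof.* We use only the first input coordinate, and call it $x$. Suppose that the first columns of the matrices $U_i$ have no zero entries. From any state, apply the inputs $x=r$ and $x=-r$, and let $r\to\infty$.

Each gate tends to $0$ at one of the two steps and to $1$ at the other. Each tanh that receives the input directly tends to $\pm1$. Every coordinate of the initial state is thus erased, and the state after two steps converges to a point of a fixed finite set $Z$. For tanh and GRU cells, $Z=\{\pm1\}^n$. For the LSTM, $Z$ consists of the states with $c_i\in\{0,\pm1,\pm2\}$ and $h_i\in\{0,\tanh c_i\}$.

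It remains to obtain accessibility from each point of $Z$. For fixed initial state and inputs, a minor of the $k$-step Jacobian is analytic in $\theta$, and its zero set is null unless it vanishes identically. So it suffices to give one network of each type which is accessible from every state. Choose distinct $\varphi_1,\dots,\varphi_n\in(1/2,1)$.

*tanh.* Take $h_1'=\tanh x$ and $h_{i+1}'=\tanh h_i$. After $n$ steps, the $i$-th coordinate depends only on $x_{n-i}$, with non-zero derivative.

*GRU.* Take $h_i'=\varphi_ih_i+(1-\varphi_i)\tanh x$. At zero inputs, the $n$-step Jacobian has entries $(1-\varphi_i)\varphi_i^j$ with $0\le j<n$. This is a non-singular scaled Vandermonde matrix.

*LSTM.* With $0<w_i<1$, take
$$c_i'=\varphi_ic_i+\tfrac12\tanh(x+1),\qquad h_i'=\varsigma(w_ih_i)\tanh c_i'.$$
Under zero input, $c_i$ converges to a positive limit, and the update of $h_i$ is a contraction in $h_i$. All states therefore converge to a single equilibrium. The linearization there is
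$$\delta c_i'=\varphi_i\,\delta c_i+\kappa\,\delta x,\qquad\delta h_i'=\beta_i\,\delta h_i+\gamma_i\,\delta c_i',$$
where $\kappa,\gamma_i>0$ and $0<\beta_i\le w_i/4$. The controllability determinant of the $i$-th block is $\kappa^2\beta_i\gamma_i\ne0$. Choose the $w_i$ successively so small that the $\beta_i$ are distinct. The blocks then have disjoint spectra, so their direct sum is controllable from the common input. The network is thus accessible from the equilibrium, and hence from every state. ∎

For the rest of this section, $p<\infty$ and $S$ is any set satisfying (1). For a sequence $u$ of vectors or matrices, write
$$|u|_\nu=\sup_te^{\nu t}\|u_t\|.$$

**Lemma 3.6.** *Suppose that a differentiable network is not contracting on $S$. Then there are an infinite trajectory with $z_0\in\operatorname{int}S$, non-zero subspaces $F_0,F_1,\ldots\subseteq\mathbb R^d$, and $\lambda>0$ with the following property. Let $k\ge0$ and $0<\nu<\lambda$. Whenever $|r|_{2\nu}<\infty$, the problem*
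$$u_{t+1}=A_tu_t+r_t\quad(t\ge k),\qquad u_k\in F_k,\tag{4}$$
*has exactly one solution $u=\Gamma_kr$ in $\ell_p$. Moreover, $|\Gamma_kr|_\nu\le C|r|_{2\nu}$, with $C$ independent of $r$.*

*Proof.* **Step 1: an invariant splitting.** The infinite trajectories form the compact space $\Omega=S\times X^{\mathbb N}$, on which the time shift $\tau$ acts continuously. The functions $\log\|\Phi(j,0)\|$ are upper semicontinuous and subadditive. For such a sequence, the growth rate of the maxima equals the growth rate of the integrals with respect to some ergodic invariant probability measure [16, Appendix A]. As $a_j\ge1$ for all $j$, we obtain an ergodic measure $\mu$ whose top Lyapunov exponent is non-negative.

We apply the multiplicative ergodic theorem, in the form that requires no invertibility [19, Section 1]. For $\mu$-almost every $\omega$, the vectors with negative exponent form a proper subspace $E(\omega)$, which depends measurably on $\omega$ and has constant dimension. A vector $\delta$ lies in $E(\omega)$ if and only if $A_0\delta\in E(\tau\omega)$. Put $F(\omega)=E(\omega)^\perp$. In the splitting $E\oplus F$,
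$$A_t=\begin{pmatrix}P_t&*\\0&Q_t\end{pmatrix},$$
where all blocks are uniformly bounded and $Q_t$ is invertible. Define the products $P(t,s)$ and $Q(t,s)$ in the same way as $\Phi(t,s)$.

**Step 2: estimates from every starting time.** We use the following fact. If $g$ is measurable and $g\circ\tau-g$ is bounded on one side, then $g(\tau^t\omega)/t\to0$ almost everywhere. Indeed, the limit exists in $[-\infty,\infty]$ by Birkhoff's theorem, and the sequence tends to zero in measure.

Choose $\lambda>0$ so that all negative exponents are below $-\lambda$. The function
$$C_1(\omega)=\max\Big(1,\sup_je^{\lambda j}\|P(j,0)\|\Big)$$
is finite almost everywhere, and $C_1/(C_1\circ\tau)$ is bounded. Apply the fact to $\log C_1$. For almost every $\omega$ and every $\varepsilon>0$, there is a constant $C$ such that
$$\|P(t,s)\|\le Ce^{\varepsilon s-\lambda(t-s)}\qquad(t\ge s).\tag{5}$$

If a vector of $F$ had an exponentially decaying $Q$-orbit, then (5) would place it in $E$. Hence all exponents of $Q$ are non-negative, and
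$$C_2(\omega)=\sup_je^{-\varepsilon j}\|Q(j,0)^{-1}\|$$
is finite almost everywhere. Since $Q(j+1,1)^{-1}=Q_0\,Q(j+1,0)^{-1}$, the ratio $(C_2\circ\tau)/C_2$ is bounded. The same fact gives
$$\|Q(t,s)^{-1}\|\le Ce^{\varepsilon t}\qquad(t\ge s).\tag{6}$$

**Step 3: no non-zero $Q$-orbit lies in $\ell_p$.** Consider the subspace of those $v\in F(\omega)$ for which
$$\|v\|_\omega^p:=\sum_{t\ge0}\|Q(t,0)v\|^p$$
is finite. On it, $\|Q_0v\|_{\tau\omega}^p=\|v\|_\omega^p-\|v\|^p$. The subspace is finite-dimensional, so $Q_0$ has operator norm $\kappa(\omega)<1$ with respect to these norms. By Birkhoff's theorem, $\prod_{i<t}\kappa(\tau^i\omega)$ decays exponentially for almost every $\omega$. Then so does $\|Q(t,0)v\|$, and (6) forces $v=0$.

**Step 4: solving (4).** Fix $\omega$ such that Steps 1–3 apply to all its shifts. After one shift, $z_0\in\operatorname{int}S$ by (1). Put $F_t=F(\tau^t\omega)$.

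The difference of two $\ell_p$ solutions of (4) has an $F$-component which is a $Q$-orbit in $\ell_p$. That component vanishes by Step 3. Since the difference starts in $F_k$, it is zero.

For existence, take $\varepsilon=\nu/2$, and define the $F$-component of $u$ by
$$u_t^F=-\sum_{s\ge t}Q(s+1,t)^{-1}r_s^F.$$
By (6), it has norm at most a constant times $e^{(\varepsilon-2\nu)t}|r|_{2\nu}$. Solve for the $E$-component forwards, starting from $u_k^E=0$. By (5), its norm is at most a constant times
$$|r|_{2\nu}\sum_{k\le s<t}e^{-\lambda(t-s)}e^{-\nu s}.$$
As $\nu<\lambda$, this is at most a constant times $e^{-\nu t}|r|_{2\nu}$. ∎

The inputs may have no first-order effect on the directions $F_t$ along this particular trajectory. We therefore perturb the inputs, and adjust the initial state so that the new trajectory converges to the old one. A finite Lipschitz constant will force the adjustment to be zero.

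**Theorem 3.7.** *Let $1\le p<\infty$, and let $S$ satisfy (1). Consider a differentiable network which is accessible from every state and outputs its hidden vector. Then $L<\infty$ if and only if the network is contracting on $S$.*

*Proof.* Assume $L<\infty$. We first note that:

> $(*)$ Along any infinite trajectory, if $\dot w$ has finite support, then the solution of $\zeta_{t+1}=A_t\zeta_t+B_t\dot w_t$ with $\zeta_0=0$ lies in $\ell_p$.

For the $h$-component, this follows from $\|J\|\le L$. For the $c$-component of an LSTM, differentiate $h'=\varsigma(g_4)\odot\tanh c'$. Compactness of $S\times X$ gives
$$\|\delta c_{t+1}\|\le C\big(\|\delta h_{t+1}\|+\|\delta h_t\|+\|\dot w_t\|\big),$$
which proves $(*)$.

Suppose the network is not contracting. Take the trajectory $(z_t,x_t)$ of Lemma 3.6, and fix $0<\nu<\lambda$. Uniqueness in (4) persists under small perturbations:

> $(**)$ For each $j\ge0$, if $|A'-A|_\nu$ is sufficiently small, then the only $\ell_p$ solution of $\delta_{t+1}=A_t'\delta_t$ $(t\ge j)$ with $\delta_j\in F_j$ is zero.

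Indeed, Lemma 3.6, with $\nu/2$ in place of $\nu$, gives $\delta=\Gamma_j((A'-A)\delta)$. Hence $|\delta|_0\le C|A'-A|_\nu|\delta|_0$, which forces $\delta=0$.

Choose $k$ such that the network is accessible from $z_0$ in $k$ steps. Regard $w\in\mathbb R^{mk}$ as a sequence which vanishes for $t\ge k$. Let $\mathcal B_\nu$ be the Banach space of sequences with $|u|_\nu<\infty$, and define
$$G(u,w)_t=f(z_t+u_t,x_t+w_t)-f(z_t,x_t)-A_tu_t.$$
The second derivatives of $f$ are bounded near $S\times X$. So $G$ is a $C^1$ map from a neighborhood of zero in $\mathcal B_\nu\times\mathbb R^{mk}$ into $\mathcal B_{2\nu}$, with $G(0,0)=0$ and $\partial_uG(0,0)=0$. The implicit function theorem gives a $C^1$ map $w\mapsto u(w)\in\mathcal B_\nu$ satisfying
$$u(w)=\Gamma_0G(u(w),w),\qquad u(0)=0.$$
Thus $z+u(w)$ is an orbit of the network with inputs $x+w$, and $u_0(w)\in F_0$.

Let $\mathcal W$ consist of those $w$ in a small ball around zero for which every $x_t+w_t$ lies in $X$. This set is convex, contains zero, and has non-empty interior. For $w\in\mathcal W$, let $A_t'$ and $B_t'$ be the linearization along the perturbed orbit. We take the ball so small that this orbit starts in $S$, and that $(**)$ applies for $j=0$ and $j=k$.

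Let $w\in\mathcal W$ and $\dot w\in\mathbb R^{mk}$. The derivative $\eta=Du(w)\dot w\in\mathcal B_\nu$ satisfies
$$\eta_{t+1}=A_t'\eta_t+B_t'\dot w_t,\qquad\eta_0\in F_0.$$
Let $\zeta$ solve the same equation with $\zeta_0=0$. By $(*)$, it lies in $\ell_p$. Applying $(**)$ with $j=0$ to $\eta-\zeta$ gives $\eta_0=0$. Hence $u_0(w)$ is constant on $\mathcal W$, and equals zero. All the perturbed trajectories therefore start at $z_0$.

By accessibility and analyticity, for some $w\in\mathcal W$ the $k$-step map from $z_0$ has rank $d$ at the inputs $x+w$. For this $w$, we can choose $\dot w$ so that $\zeta_k$ is a non-zero vector of $F_k$. Then $(\zeta_t)_{t\ge k}$ solves $\zeta_{t+1}=A'_t\zeta_t$ and lies in $\ell_p$ by $(*)$. This contradicts $(**)$ with $j=k$.

The converse is Lemma 3.1. ∎

**Corollary 3.8.** *Let $1\le p<\infty$. For almost every tanh, GRU or LSTM network, with either kind of output, $L<\infty$ if and only if the network is contracting.*

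*Proof.* For the hidden vector, combine Lemma 3.5 and Theorem 3.7.

For a free readout, fix a cell which is accessible from every state and is not contracting. The row vectors $v$ for which the output $vh$ has finite Lipschitz constant form a linear subspace. By Theorem 3.7, this subspace does not contain all the coordinate vectors, so it is proper. Hence almost every readout has $L=\infty$. The conditions involved are Borel in $\theta$, so Fubini's theorem applies. ∎

The same proof applies to any fixed $S$, over the parameters for which (1) holds.

## 4 Validated Robustness Analysis

From now on, $p$ is rational or infinite, and it is finite for differentiable networks.

### 4.1 Enclosure Algorithm

Let $\mathbf b$ be a rational box of parameters. In the piecewise linear case, we require that no row of $U$ vanish anywhere on $\mathbf b$. A *certificate* is a pair $(\mathbf b,I)$ of one of the following forms, in which all numbers are rational.

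* **Lower certificate:** $I=[\alpha,\infty]$, where, for some $N$, we have $L_N>\alpha$ throughout $\mathbf b$.
* **Upper certificate:** $I=[0,\ \beta+4K^2M^{K+2}/N]$, where $M\ge1$ and, throughout $\mathbf b$,
$$a_K<\tfrac12,\qquad L_N<\beta,\qquad\|V\|,\ \sup\|A_0\|,\ \sup\|B_0\|<M.$$

Each condition concerns a finite unrolling of the network.

> **Algorithm 1.** *Input:* a box $\mathbf p$ of parameters. Start from the enclosure $[0,\infty]$, and enumerate the certificates $(\mathbf b,I)$. Whenever $\mathbf b\ll\mathbf p$ is verified, intersect the current enclosure with $I$ and output the result.

Let $\Lambda(\mathbf p)$ be the intersection of all the enclosures.

**Theorem 4.1 (Soundness and Computability).** *We have $L(\theta)\in\Lambda(\mathbf p)$ for every $\theta\in\mathbf p$. The map $\Lambda$, with values in $\mathbb I[0,\infty]$, is Scott-continuous and computable.*

*Proof.* Soundness follows from Lemma 3.1. It implies that the step functions defined by the certificates are consistent, and $\Lambda$ is their supremum. It remains to show that the certificates are recursively enumerable.

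For piecewise linear networks, $L_N$, $a_K$ and the other quantities are semialgebraic functions of $\theta$, with defining formulas that can be written down effectively over $\mathbb Q$. The conditions are therefore decidable by quantifier elimination [3].

For differentiable networks, each quantity is the maximum of a computable continuous function over a compact box, whose end-points are computable continuous functions of $\theta$. Each is thus a computable continuous function of $\theta$. Strict inequalities throughout $\mathbf b$ can then be verified by interval bisection, as in [24]. ∎

**Theorem 4.2 (Completeness).** *For each architecture of Section 2.1, of any width and any input and output dimensions,*
$$\Lambda(\{\theta\})=\{L(\theta)\}\qquad\text{for almost every }\theta.$$
*For differentiable networks which output their hidden vector, equality holds on an open set of full measure.*

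*Proof.* For differentiable networks, all the functions $L_N$ and $a_K$ are continuous in $\theta$. For piecewise linear networks, they form a countable family of semialgebraic functions, so they are simultaneously continuous almost everywhere.

Let $\theta$ be a point of continuity at which $L<\infty$ implies contraction. In the piecewise linear case, take $\theta$ in general position. By Lemma 3.3, Theorem 3.4 and Corollary 3.8, almost every $\theta$ qualifies.

If $0\le\alpha<L(\theta)$ is rational, then $L_N>\alpha$ near $\theta$ for some $N$. This gives a lower certificate, and settles the case $L(\theta)=\infty$.

Suppose $L(\theta)<\infty$, and let $\beta>L(\theta)$ be rational. Choose $K$ with $a_K(\theta)<1/2$, and choose a bound $M$ which is valid near $\theta$. For every $N$, the conditions of an upper certificate hold on a sufficiently small box around $\theta$. Now let $N\to\infty$ and $\beta\downarrow L(\theta)$.

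The last assertion follows in the same way from Lemma 3.5 and Theorem 3.7. ∎

In particular, for almost every network and every threshold $\beta\ne L$, the algorithm decides in finite time whether the network is $\beta$-Lipschitz.

Machine-representable weights form a null set, so an almost-everywhere statement alone says nothing about them. For piecewise linear networks, they are covered as follows.

**Corollary 4.3.** *There is an algorithm which, given a piecewise linear network with rational weights in general position, produces enclosures converging to $L$. The networks excluded lie in a proper algebraic set, and can be recognized.*

*Proof.* Use the certificates with $\mathbf b=\{\theta\}$, for which no continuity is needed. Convergence follows from Lemma 3.1 and Theorem 3.4. The second assertion follows from Definition 3.2 and Lemma 3.3. ∎

### 4.2 Fixed Initial State

A network is often started at $z_0=0$. Let $X=[-1,1]^m$, and let $L^0(\theta,r)$ be the Lipschitz constant from this one state, over all lengths and all inputs in $rX$. We have $L^0(\theta,1)\le L(\theta)$, so the upper bounds above remain valid. They can be made exact when the input reaches every neuron independently.

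**Theorem 4.4.** *For Elman networks with $m\ge n$, the function $\theta\mapsto L^0(\theta,1)$ has a computable Scott-continuous enclosure which is sound everywhere and complete almost everywhere.*

*Proof.* Difference quotients at rational inputs are continuous in $\theta$. They give lower certificates converging to $L^0(\theta,1)$.

For upper certificates, let $S$ range over the finite unions of compact rational boxes that contain $0$. Use the certificates of Section 4.1 for $S$, with the additional requirement that (1) hold throughout $\mathbf b$. These certificates are sound and recursively enumerable. There are countably many sets $S$. By the proof of Theorem 4.2, for almost every $\theta$ and every such $S$ satisfying (1), the bounds converge to the Lipschitz constant on $S$. We must show that $S$ can be chosen to make this constant close to $L^0(\theta,1)$.

The function $r\mapsto L^0(\theta,r)\in[0,\infty]$ is non-decreasing, so it has countably many discontinuities. If $\theta_s$ is obtained by replacing the input matrix $U$ by $sU$, then
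$$L^0(\theta_s,r)=s\,L^0(\theta,sr).$$
Since $L^0$ is lower semicontinuous, it is Borel. Integration in polar coordinates for $U$ shows that $L^0(\theta,\cdot)$ is continuous at $1$ for almost every $\theta$. We may also assume that $U$ has a right inverse $U^\dagger$, and that the network is in general position if it is piecewise linear.

Suppose $L^0(\theta,1)<\infty$, and let $\varepsilon>0$. Choose $r>1$ with $L^0(\theta,r)<L^0(\theta,1)+\varepsilon$. Let $R$ be the set of states reachable from $0$ with inputs in $rX$, including $0$ itself. It is invariant for these inputs, and the Lipschitz constant on $R$ is $L^0(\theta,r)$.

The set $R$ is bounded. This is clear for tanh. In the piecewise linear case, Theorem 3.4 gives contraction on $R$. Along regular trajectories, $z_{t+1}-A_tz_t$ is uniformly bounded, so $\|z_t\|\le C\sum_ja_j$. Regular inputs are dense, so the same bound holds throughout $R$.

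For sufficiently small $\delta>0$, if $\|z-z'\|\le\delta$ and $x\in X$, then
$$f(z,x)=f\big(z',\,x+U^\dagger W(z-z')\big),\qquad x+U^\dagger W(z-z')\in rX.\tag{7}$$
Choose a finite union $S$ of rational boxes lying between the $\delta/2$-neighborhood and the $\delta$-neighborhood of $R$. By (7), $f(S\times X)\subseteq R\subseteq\operatorname{int}S$.

Also by (7), the input-output map from any $z\in S$ equals that from some $z'\in R$, after a constant translation of the first input. The Lipschitz constant on $S$ is therefore at most $L^0(\theta,r)<L^0(\theta,1)+\varepsilon$. ∎

### 4.3 Degenerate Networks

The Lipschitz constant of a feedforward ReLU network with rational weights is always computable. For recurrent networks, some exceptional set is unavoidable, even when the weights are given exactly.

**Proposition 4.5.** *For any $p$, no algorithm distinguishes $L=0$ from $L\ge1$ on all recurrent ReLU networks with rational weights.*

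*Proof.* We use the simulation of Siegelmann and Sontag [20], in its ReLU form [7]. From a Turing machine, one can compute a rational matrix $H$ and a rational vector $a$ with the following property. Along the orbit of $\xi'=\operatorname{ReLU}(H\xi+a)$ from $\xi=0$, a designated coordinate $\xi^*$ is always $0$ if the machine does not halt, and equals $1$ at some time if it halts.

Let $M$ be a positive integer bounding the absolute values of the entries of $H$ and $a$. Take $X=[-1,1]$, add four neurons, and use the last as the output:
$$
\begin{aligned}
\xi'&=\operatorname{ReLU}(H\xi+a-M\rho\mathbf 1),&\rho'&=0,\\
g'&=\operatorname{ReLU}\Big(x+\rho-2-\sum\nolimits_i\xi_i\Big),&c'&=\operatorname{ReLU}(c+g),\\
o'&=\operatorname{ReLU}(\xi^*-c).
\end{aligned}
$$
All initial states are non-negative. Only $x_0$ can affect the trajectory, and only if $\rho>1+\sum_i\xi_i$ initially. In that case, $\xi$ is reset to zero at the first step. If the machine does not halt, then $o$ vanishes from time $2$ onwards, and its value at time $1$ is independent of the input. Thus $L=0$.

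If the machine halts, start with $\rho=2$ and all other neurons zero, and let $x_0\in[0,1]$. Then $c=x_0$ from time $2$ onwards, and some later output equals $1-x_0$. Thus $L\ge1$. ∎

This network retains a perturbation in $c$ for an arbitrarily long time without showing it at the output. Condition (O) excludes exactly this behavior.

## 5 Concluding remarks

For almost every network of the types considered here, a finite Lipschitz constant over unbounded horizons is witnessed by finite unrollings. One unrolling proves contraction, and another determines the constant to any prescribed accuracy. This extends the program of [24] to recurrent networks. The algorithm provides ground truth rather than scalability, since its cost can grow exponentially with the length of the unrolling.

Three cases remain open.

1. **Differentiable networks with $p=\infty$.** Step 3 of Lemma 3.6 requires $p<\infty$.
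2. **A fixed initial state, for gated cells or for $m<n$.** For piecewise linear networks, Theorem 3.4 still applies to the reachable set. However, we have not excluded that its closure touches an unreachable activation region for a set of parameters of positive measure.
3. **Stacks of recurrent layers.** Here Lemmas 3.3 and 3.5 would have to be replaced.
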